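# The Exact Set of Trajectories of a Smooth Strongly Convex Block in Regularized Jacobi-type ADMM-Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Börgens and Kanzow proved that a block of their regularized Jacobi-type ADMM-method converges strongly if its objective function is strongly convex. We determine how far this result can be improved. Suppose that the block is unconstrained and that its objective also has a Lipschitz gradient. Then a sequence $(\xi^k)$ is the error of this block, for some choice of the other blocks in Hilbert spaces, of the coupling constraint and of the starting point, if and only if $\sum_k(\|\xi^k\|^2+k\|\xi^k-\xi^{k-1}\|^2)<\infty$. If all blocks have to be strongly convex, the same holds with the weight $k^2$ in place of $k$. The weight $k^2$ also characterizes the Halpern variant with parameters $1/(k+2)$ when the other blocks are merely convex. As an application, we describe all lower bounds for the error that can hold along a single run.

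## 1 Introduction

Let $\mathcal H_1,\dots,\mathcal H_N,\mathcal K$ be real Hilbert spaces. Our subject is the problem

$$\min\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\quad x_i\in\mathcal X_i\ \ (i=1,\dots,N),\tag{1}$$

with lower semi-continuous convex functions $f_i:\mathcal H_i\to\mathbb R$, closed convex sets $\mathcal X_i\subset\mathcal H_i$, operators $A_i\in\mathcal L(\mathcal H_i,\mathcal K)$, and $b\in\mathcal K$. We write $f(x):=\sum_i f_i(x_i)$, $Ax:=\sum_iA_ix_i$ and $\mathcal X:=\prod_i\mathcal X_i$.

Börgens and Kanzow [1] solve (1) by a regularized Jacobi-type alternating direction method of multipliers (ADMM); see Deng et al. [6] for finite dimensions. They identify it with a proximal-point method, which gives weak convergence, and they add a strongly convergent Halpern variant. One of their results concerns a single block. If one function, say $f_1$, is strongly convex, then $x_1^k$ converges strongly to the solution component $x_1^*$, whatever the other blocks are [1, Thm. 4.6 (g)].

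We ask what else is true of this block. For a sequence $\xi=(\xi^k)_{k\ge0}$ in $\mathcal H_1$ and $\alpha\in\{1,2\}$, put

$$\|\xi\|_\alpha^2:=\sum_{k\ge0}\|\xi^k\|^2+\sum_{k\ge1}k^\alpha\|\xi^k-\xi^{k-1}\|^2,\qquad \mathcal S_\alpha:=\{\xi\mid\|\xi\|_\alpha<\infty\}.$$

We keep the hypotheses of [1], namely a KKT point and a sufficiently large proximal constant. We assume that $f_1$ is strongly convex and distinguish three settings.

| Setting | Method | $f_2,\dots,f_N$ | $\alpha$ |
|---|---|---|---|
| (A) | [1, Alg. 3.1] | convex | 1 |
| (B) | [1, Alg. 3.1] | strongly convex | 2 |
| (C) | [1, Alg. 5.1] with $\rho^k=1/(k+2)$ | convex | 2 |

In each setting, the error $(x_1^k-x_1^*)_k$ belongs to $\mathcal S_\alpha$ (Theorem 4.1). Our main result is the converse: if $\mathcal X_1=\mathcal H_1$ and $\nabla f_1$ is Lipschitz, then *every* element of $\mathcal S_\alpha$ is, term by term, the error of the first block for some two-block problem (Theorem 6.1). For such a block, no further property can therefore be proved without further information on the rest of the problem. Moreover, Halpern's modification restricts the possible trajectories exactly as strong convexity of all other blocks would.

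The closest earlier result known to us is due to Davis and Yin [5, Thm. 2.1]. For relaxed Peaceman–Rachford splitting with a strongly convex function, they show that the squared errors are summable. They obtain $o(1/k)$ for the best iterate and $o(k^{-1/2})$ for the last one, and leave open whether the first rate holds for the whole sequence. For the methods considered here, the answer to the corresponding question is negative in (A) and positive in (B) and (C). Valkonen and Pock [14] exploit partial strong convexity in a different way, by changing the step lengths.

The lower bounds in [4] and in the recent paper [3] prescribe the size of a residual or objective error, whereas we prescribe a whole trajectory. To our knowledge, such a characterization is new. We borrow slow rotations from [3, 4] and convex interpolation from [13]. The proof of Theorem 4.1 adapts known techniques, which are credited there.

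Sections 2 and 3 collect the tools and the algorithms, and Section 4 proves the necessary condition. Section 5 constructs auxiliary problems whose trajectories cross a kink of the objective at a given iteration. Section 6 combines them to realize a prescribed sequence. Rates of convergence follow in Section 7, and Section 8 discusses the assumptions.

## 2 Definitions and Preliminaries

Let $\mathbb N:=\{1,2,\dots\}$ and $\overline{\mathbb N}:=\mathbb N\cup\{\infty\}$. The letter $C$ denotes constants that depend neither on the iteration indices nor on the sequences under consideration. We use the abbreviations

$$\Delta v^k:=v^k-v^{k-1},\qquad \ell_k:=k^{\alpha/2},\qquad |v|_\alpha^2:=\sum_{k\ge1}\ell_k^2\|v^k\|^2 .$$

A function $\varphi$ is *$\sigma$-convex* if $\varphi-\frac\sigma2\|\cdot\|^2$ is convex.

Two classical inequalities for nonnegative sequences $(u_k)_{k\in\mathbb N}$ are needed. The first is Copson's inequality [9, Thm. 331],

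$$\sum_k\Big(\sum_{j\ge k}u_j\Big)^2\le4\sum_kk^2u_k^2.\tag{2}$$

For the second, let $m_k$ be the supremum of the averages of $u$ over the finite intervals of $\mathbb N$ containing $k$. The Hardy–Littlewood maximal theorem [8] states that

$$\sum_km_k^2\le C\sum_ku_k^2.\tag{3}$$

**Lemma 2.1.** *(a) Let $\Phi$ be Lipschitz with $\Phi(0)=0$, and let $c_k=1+O(1/k)$ be scalars. Then the sequences $(v^{k+1})$, $(\Phi(v^k))$ and $(c_kv^k)$ have $\|\cdot\|_\alpha$-norm at most $C\|v\|_\alpha$, and $|(v^k-c_kv^{k-1})_k|_\alpha\le C\|v\|_\alpha$.*

*(b) If $d^0=0$ and $2\|d^k\|\le\|d^{k-1}\|+\|v^k\|$ for $k\ge1$, then $|d|_\alpha+\|d\|_\alpha\le C|v|_\alpha$.*

*Proof.* Part (a) follows from the triangle inequality, since $\ell_k$ is increasing and $\ell_k\le k$. In (b), we have $\|d^k\|\le\sum_{r=0}^{k-1}2^{-r-1}\|v^{k-r}\|$ and $\ell_k\le(r+1)\ell_{k-r}$. Minkowski's inequality gives $|d|_\alpha\le2|v|_\alpha$. Finally, $\|d\|_\alpha\le C|d|_\alpha$ because $d^0=0$. □

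The next lemma is the usual interpolation criterion, cf. [13], for a bounded infinite family.

**Lemma 2.2.** *Let $(u^t,g^t,v_t)_t$ be a bounded family in $\mathcal U\times\mathcal U\times\mathbb R$, where $\mathcal U$ is a Hilbert space, and let $\sigma\ge0$. Suppose that*

$$v_s\ge v_t+\langle g^t\mid u^s-u^t\rangle+\tfrac\sigma2\|u^s-u^t\|^2\qquad\forall s,t.$$

*Then there is a continuous $\sigma$-convex function $\varphi:\mathcal U\to\mathbb R$ with $g^t\in\partial\varphi(u^t)$ for all $t$.*

*Proof.* Put $\varphi(u):=\sup_t\{v_t+\langle g^t\mid u-u^t\rangle+\frac\sigma2\|u-u^t\|^2\}$. Then $\varphi-\frac\sigma2\|\cdot\|^2$ is a supremum of affine functions with bounded coefficients, so it is finite, convex and Lipschitz. At $u=u^t$, the supremum is attained by the index $t$. □

## 3 Regularized Jacobi-type ADMM-Methods

We state both methods of [1] in one scheme.

**Algorithm 3.1.**

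*(S.0) Fix $\beta,\gamma>0$, a starting point $w^0=(x^0,\mu^0)\in\mathcal X\times\mathcal K$ and, for the Halpern variant, an anchor $\bar w\in\mathcal X\times\mathcal K$. Put $k:=1$.*

*(S.1) For each $i$, let $\tilde x_i^k$ be the minimizer over $\mathcal X_i$ of*

$$f_i(x_i)+\langle\mu^{k-1}\mid A_ix_i\rangle+\frac\beta2\Big(\Big\|A_ix_i+\sum_{l\ne i}A_lx_l^{k-1}-b\Big\|^2+\gamma\|x_i-x_i^{k-1}\|^2\Big).$$

*(S.2) Put $\tilde\mu^k:=\mu^{k-1}+\beta(A\tilde x^k-b)$ and $\tilde w^k:=(\tilde x^k,\tilde\mu^k)$.*

*(S.3) Put $w^k:=\tilde w^k$ in settings (A) and (B), and $w^k:=\frac1{k+1}\bar w+\frac k{k+1}\tilde w^k$ in setting (C). Increase $k$ and return to (S.1).*

In the Halpern variant, the multiplier update uses the outcome of (S.1), as in the proof of [1, Thm. 5.2].

Define $(Mx)_i:=\sum_{l\ne i}A_i^*A_lx_l$. We call (1) *admissible* if it has a KKT point $w^*=(x^*,\mu^*)$ and $\gamma I-M$ is strongly monotone. These are the hypotheses of [1, Thms. 4.6 and 5.2].

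Replacing $(f,A,b,\mu)$ by $\big(f/(\beta\gamma),A/\sqrt\gamma,b/\sqrt\gamma,\mu/(\beta\sqrt\gamma)\big)$ and both parameters by $1$ changes neither the primal iterates nor admissibility. **All proofs therefore assume $\beta=\gamma=1$.** We then put $P:=I-M$ and $\langle w\mid w'\rangle_Q:=\langle Px\mid x'\rangle+\langle\mu\mid\mu'\rangle$.

**Proposition 3.2** ([1, Lem. 4.2, Prop. 4.4]). *For an admissible problem and $\beta=\gamma=1$, the point $\tilde w^k$ is the unique solution of*

$$0\in\partial f(\tilde x^k)+N_{\mathcal X}(\tilde x^k)+A^*\tilde\mu^k+P(\tilde x^k-x^{k-1}),\qquad\tilde\mu^k-\mu^{k-1}=A\tilde x^k-b,\tag{4}$$

*where $N_{\mathcal X}$ is the normal cone. The map $w^{k-1}\mapsto\tilde w^k$ is non-expansive in $\|\cdot\|_Q$ and fixes every KKT point.*

Let $r^k:=w^{k-1}-\tilde w^k$, and let $f_1$ be $\nu$-convex with $\nu>0$. Since the map $(x,\mu)\mapsto(A^*\mu,-Ax)$ is skew, (4) gives

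$$\langle r^k\mid\tilde w^k-w^*\rangle_Q\ge\nu\|\tilde x_1^k-x_1^*\|^2,\qquad\langle\Delta r^{k+1}\mid\Delta\tilde w^{k+1}\rangle_Q\ge\nu\|\Delta\tilde x_1^{k+1}\|^2\tag{5}$$

for $k\ge1$. For the same reason, all KKT points share the component $x_1^*$.

## 4 Convergence Analysis

Part (A) of the following proof rests on the standard estimates for proximal-point methods, cf. [2, 5]. Part (B) follows the classical treatment of subdifferentials in [2], applied on the dual side; a related improvement for two-block ADMM with restricted step size is given in [5]. Part (C) uses a potential of the type found in [10, 11, 12].

**Theorem 4.1.** *Let (1) be admissible and $f_1$ strongly convex. In each of the settings (A), (B), (C), the sequence $\xi^k:=x_1^k-x_1^*$ belongs to $\mathcal S_\alpha$.*

*Proof.* (A) Here $\tilde w^k=w^k$, and (5) implies

$$\|w^k-w^*\|_Q^2+\|r^k\|_Q^2+2\nu\|\xi^k\|^2\le\|w^{k-1}-w^*\|_Q^2,\qquad\|r^{k+1}\|_Q^2+2\nu\|\Delta\xi^{k+1}\|^2\le\|r^k\|_Q^2.$$

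The second inequality yields

$$\|r^k\|_Q^2\ge2\nu\sum_{j>k}\|\Delta\xi^j\|^2.\tag{6}$$

Inserting this into the first one and summing, we get

$$2\nu\sum_{k\ge1}\big(\|\xi^k\|^2+k\|\Delta\xi^{k+1}\|^2\big)\le\|w^0-w^*\|_Q^2.$$

(B) After translating the variables and adding an affine function to $f$, we may assume that $w^*=0$, $b=0$, and $f\ge f(0)=0$ on $\mathcal X$. Part (A) applies to every block, so $\sum_k(\|x^k\|^2+k\|\Delta x^k\|^2)<\infty$.

By (4), the vector $n^k:=-A^*\mu^k-P\Delta x^k$ is a subgradient at $x^k$ of $f$ restricted to $\mathcal X$. Hence $h_k:=\langle n^k\mid x^k\rangle-f(x^k)$ satisfies

$$0\le h_k\le\langle n^k\mid x^k\rangle=\langle r^k\mid w^k\rangle_Q\le\tfrac12\big(\|w^{k-1}\|_Q^2-\|w^k\|_Q^2\big).$$

Thus $v_k:=h_k+\langle P\Delta x^k\mid x^k\rangle$ is absolutely summable. For $k\ge2$, the subgradient inequality gives $h_{k-1}-h_k\ge\langle n^{k-1}-n^k\mid x^k\rangle$. Since $\Delta\mu^k=Ax^k$, this reads

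$$\|Ax^k\|^2\le v_{k-1}-v_k+\langle P\Delta x^{k-1}\mid\Delta x^k\rangle.$$

We multiply by $k-1$ and sum. Since

$$\sum_{k=2}^K(k-1)(v_{k-1}-v_k)=\sum_{k=1}^{K-1}v_k-(K-1)v_K$$

and $\liminf_K K|v_K|=0$, we obtain $\sum_kk\|Ax^k\|^2<\infty$. Consequently $\sum_kk\|r^k\|_Q^2<\infty$, and (6) gives $\sum_jj^2\|\Delta\xi^j\|^2<\infty$.

(C) Put $v^k:=\tilde w^k-\bar w$, $\tilde\xi^k:=\tilde x_1^k-x_1^*$, and $V_k:=\frac12k^2\|r^k\|_Q^2+k\langle r^k\mid v^k\rangle_Q$. Step (S.3) gives $(k+1)(v^{k+1}+r^{k+1})=kv^k$, that is,

$$k\Delta v^{k+1}=-v^{k+1}-(k+1)r^{k+1},\qquad(k+1)\Delta v^{k+1}=-v^k-(k+1)r^{k+1}.$$

We pair these identities with $(k+1)r^{k+1}$ and $kr^k$, respectively, and subtract. By (5),

$$\nu k(k+1)\|\Delta\tilde\xi^{k+1}\|^2\le V_k-V_{k+1}-\tfrac12\|(k+1)r^{k+1}-kr^k\|_Q^2.$$

Furthermore, (5) and Young's inequality give $V_k\ge\nu k\|\tilde\xi^k\|^2-\frac12\|\bar w-w^*\|_Q^2$. Hence $\tilde\xi^k\to0$ and $\sum_kk^2\|\Delta\tilde\xi^{k+1}\|^2<\infty$. By (2), also $\sum_k\|\tilde\xi^k\|^2<\infty$. Since $\xi^k=\frac k{k+1}\tilde\xi^k+\frac1{k+1}(\bar x_1-x_1^*)$ for $k\ge1$, Lemma 2.1 (a) completes the proof. □

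## 5 A Family of Auxiliary Problems

To force a given motion on the first block, the second block has to cancel the gradient of $f_1$. It would thus have to behave like the concave function $-f_1$. We restore convexity by adding variables whose motion creates enough slack in the inequalities of Lemma 2.2.

From now on, let $\sigma:=1$ in setting (B) and $\sigma:=0$ otherwise.

### 5.1 Timers

A *timer* is a run of Algorithm 3.1, in the given setting, on a one-block problem

$$\min F(y)\quad\text{s.t.}\quad By=0.$$

Here $B$ is a self-adjoint operator on a Hilbert space $\mathcal Y$ with $\|B\|\le2$, and $F:\mathcal Y\to\mathbb R$ is continuous and $\sigma$-convex with $F\ge F(0)=0$. The norm $R$ of the starting point $(y^0,\eta^0)$ is the *size* of the timer. In setting (C), this point is also the anchor.

For $t\ge1$, let $(y^t,\eta^t)$ be the outcome of (S.1) and (S.2), and let $n^t\in\partial F(y^t)$ be the subgradient occurring in (4). Put $y^\infty:=n^\infty:=0$. The origin is a KKT point and $M=0$, so Proposition 3.2 gives

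$$\|(y^t,\eta^t)\|\le R,\qquad\|n^t\|\le4R,\qquad0\le F(y^t)\le\langle n^t\mid y^t\rangle\le4R^2.\tag{7}$$

For $s,t\in\overline{\mathbb N}$, define the nonnegative quantities

$$D(t,s):=F(y^s)-F(y^t)-\langle n^t\mid y^s-y^t\rangle-\tfrac\sigma2\|y^s-y^t\|^2,\qquad g(s,t):=\min\{D(t,s),D(s,t)\}.$$

*Scaling* by $c>0$ means replacing $F$ by $c^2F(\cdot/c)$ and multiplying the starting point by $c$. This multiplies $R$ by $c$ and $D$ by $c^2$, and it leaves $B$ unchanged. Scaling by $0$ means starting at the origin.

**Lemma 5.1.** *In each setting, there are absolute constants $C,\Lambda\ge1$ with the following property. For every $k\in\mathbb N$, there is a timer of size at most $C\ell_k$ whose function $g=g_k$ satisfies, for all integers $t\in[k,k+\ell_k]$,*

$$g_k(s,t)\ge\begin{cases}\min\{k-s,\ t-k+1\}&\text{if }1\le s<k,\\ t-k+1&\text{if }k+\Lambda\ell_k\le s\le\infty.\end{cases}\tag{8}$$

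*Proof.* By scaling, it suffices to prove (8) up to a positive absolute factor.

*Setting (B).* Take $\Lambda:=3$, $\mathcal Y:=\mathbb R$, $B:=2$, and

$$y^t:=2^{-\lfloor t/k\rfloor},\qquad S_t:=\sum_{l>t}y^l,\qquad\eta^t:=-2S_t,\qquad n^t:=y^{t-1}-y^t+4S_t.$$

Then $\Delta\eta^t=By^t$, $n^t+B\eta^t+\Delta y^t=0$, and $R\le5k$. It remains to find $F$.

The numbers $\pi_t:=n^t-y^t$ satisfy $4S_t-y^t\le\pi_t\le4S_t$. Therefore $\pi_{t-1}-\pi_t\ge4y^t-y^{t-1}\ge2y^t$ for $t\ge2$, and $\pi_t\downarrow0=:\pi_\infty$. For $r\in\mathbb N$, put $c_r:=\pi_{rk}+2^{-r}$. Then

$$\pi_t-c_r\ge2^{-r}(rk-t)\ \ \text{ for }t<rk,\qquad c_r-\pi_t\ge2^{-r}\min\{t-rk+1,\ k+1\}\ \ \text{ for }t\ge rk.\tag{9}$$

In particular, the $c_r$ are positive and decreasing. Let $F_0$ be the continuous convex function that vanishes on $(-\infty,0]$, has slope $c_r$ on $[2^{-r},2^{1-r}]$, and has slope $\pi_1+1$ on $[1,\infty)$. By (9), we have $\pi_t\in\partial F_0(y^t)$. So $F(y):=F_0(y)+\frac12y^2$ produces the above run.

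If $\min\{s,t\}<rk\le\max\{s,t\}$, then the interval $[2^{-r},2^{1-r}]$ lies between $y^s$ and $y^t$. Hence $D(t,s)\ge2^{-r}|\pi_t-c_r|$. Now (9) with $r=1$ gives the first line of (8) up to the factor $1/4$. With $r=3$, it gives $g(s,t)\ge k/64$ for $t\le2k$ and $s\ge4k$, and thus the second line up to the factor $1/128$.

*Setting (C).* Take $\Lambda:=3$, $\mathcal Y:=\mathbb R$, $B:=0$ and $\eta^0:=0$. The iteration reads $n^t=\frac1ty^0+\frac{t-1}ty^{t-1}-y^t$ or, equivalently,

$$t(y^0-y^t)=\sum_{l=1}^tl\,n^l.\tag{10}$$

Let $n^t$ be equal to $6$, $5$ and $4$ on $[1,k)$, $[k,3k)$ and $[3k,4k]$, respectively. Put

$$y^0:=\frac1{4k}\sum_{l=1}^{4k}l\,n^l\le3(4k+1),\qquad n^t:=y^0/t\in(0,3]\quad\text{for }t>4k,$$

and define $y^t$ by (10). Then $y^t=0$ for $t\ge4k$. For $2\le t\le4k$,

$$y^{t-1}-y^t=n^t-(y^0-y^{t-1})/t\ge n^t-3\ge1.$$

Consequently $n^t\in\partial F(y^t)$ for

$$F(y):=4y_++\big(y-y^k-\tfrac12\big)_++\big(y-y^{3k}-\tfrac12\big)_+.$$

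A summand $(y-c)_+$ contributes $|y^s-c|$ to $D(t,s)$ if $c$ lies strictly between $y^s$ and $y^t$. The second summand therefore gives the first line of (8) up to the factor $1/2$. The third gives $g(s,t)\ge k-\frac12\ge\frac14(k+1)$ for $t\le2k$ and $s\ge4k$.

*Setting (A).* Let $k_0$ be a sufficiently large absolute constant and $\Lambda:=\max\{20,3\sqrt{k_0}\}$. For $k<k_0$, the timers from (B) have the required properties. For $k\ge k_0$, put

$$\tau:=2\lceil\sqrt k\,\rceil,\qquad\theta:=1/\tau,\qquad t_0:=k+2\tau.$$

Then $t_0\theta^2\le1$ and $\sqrt k+1\le\tau\le4\sqrt k$. Take $\mathcal Y:=L^2(0,1)$ and $(By)(u):=\theta u\,y(u)$. In terms of $\zeta^t:=y^t+\mathrm i\eta^t$, the iteration (4) reads

$$\zeta^t=(1-\mathrm i\theta u)^{-1}(\zeta^{t-1}-n^t).\tag{11}$$

First consider the free motion $\hat\zeta^t(u):=(1-\mathrm i\theta u)^{t_0-t-1}$, $t\ge0$, which solves (11) with $n^t=0$. Its modulus is at most $(1+\theta^2)^{t_0/2}\le2$. Let $\hat p_t:=\operatorname{Re}\int_0^1\hat\zeta^t\,du$ and $v:=(t-t_0)\theta$. For $v\neq0$, integration gives

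$$\hat p_t=v^{-1}\operatorname{Im}(1-\mathrm i\theta)^{t_0-t},\qquad\text{hence}\quad|\hat p_t|\le2/|v|.$$

Uniformly for $|v|\le10$, we have $\hat\zeta^t(u)=e^{\mathrm ivu}+O(\theta)$. Using $\Delta\hat\zeta^t=\mathrm i\theta u\hat\zeta^t$ and $S(v):=\sin(v)/v$, we obtain in this range

$$\hat p_t=S(v)+O(\theta),\qquad\hat p_t-\hat p_{t-1}=\theta\big(S'(v)+O(\theta)\big).$$

Now $S(-2)>0.45$, $S'>0.3$ on $[-3,-1]$, and $S(v)<0.16$ for $|v|\ge3$. For $k_0$ large, it follows that

$$\hat p_k\ge\tfrac25,\qquad\hat p_t-\hat p_{t-1}\ge\tfrac\theta4\ \text{ if }|t-k|\le\tau,\qquad\hat p_t\le\tfrac15\ \text{ if }t\le k-\tau\text{ or }t\ge k+5\tau.\tag{12}$$

We define the timer by

$$c:=\hat p_k-\tfrac\theta8\ge0.35,\qquad F(y):=\frac\theta{100}\Big(\int_0^1y\,du-c\Big)_+,\qquad\zeta^0:=\hat\zeta^0,$$

and write $p_t:=\int_0^1y^t\,du$. If a step with $n^t=0$ leads to $p_t\le c$, then it is the actual step, by the uniqueness in Proposition 3.2. Thus (12) shows that $\zeta^s=\hat\zeta^s$ for $s<k$, and

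$$c-p_s\ge\tfrac\theta8\min\{k-s,\tau\}\qquad(s<k).$$

Since $\|n^t\|\le\theta/100$, formula (11) gives $\|\zeta^t-\hat\zeta^t\|\le\frac\theta{100}(t-k+1)$ for $t\ge k$. Together with (12), this yields

$$p_t-c\ge\tfrac\theta{10}(t-k+1)\qquad(k\le t\le k+\tau).$$

At $t=k+5\tau-1$, the deviation from the free motion is at most $1/20$. Steps with $n^t=0$ do not increase it, so by (12) they lead to values $p_t\le1/4<c$. They are therefore the actual steps, and

$$c-p_s\ge\tfrac1{10}\qquad(k+5\tau\le s\le\infty).$$

Finally, $D(t,s)=\frac\theta{100}|p_s-c|$ whenever $c$ lies strictly between $p_s$ and $p_t$. In (8) we have $t-k+1\le\tau$, so the last three displays give (8) up to the factor $\theta^2/1000$. Scaling by $\sqrt{1000}\,\tau$ removes this factor and produces a timer of size at most $C\sqrt k$. □

### 5.2 Choosing the Weights

Differences of a sequence can be controlled by the maximal function of its increments, as in the theory of Sobolev spaces [7]. This suggests how to scale the timers.

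**Lemma 5.2.** *Let $z\in\mathcal S_\alpha$ and $|e|_\alpha<\infty$, and put $z^\infty:=e^\infty:=0$. There are weights $\omega_k\ge0$ with $\sum_k\omega_k\ell_k^2\le C(\|z\|_\alpha^2+|e|_\alpha^2)$ such that*

$$\sum_k\omega_kg_k(s,t)\ge\|z^s-z^t\|^2+\|e^s\|^2+\|e^t\|^2\qquad\forall s,t\in\overline{\mathbb N},\ s\ne t.\tag{13}$$

*Proof.* It suffices to prove (13) up to a positive absolute factor. With $e^0:=0$, put

$$u_k:=\|z^k\|+\ell_k\big(\|\Delta z^k\|+\|e^k\|+\|e^{k-1}\|\big).$$

Let $m_k$ be the maximal function of $u$, and set $\omega_k:=m_k^2/\ell_k^2$. The bound for $\sum_k\omega_k\ell_k^2$ follows from (3).

For $t\in\mathbb N$, let $j_t:=\lceil\ell_t/2\rceil\le\ell_t$ and $I_t:=\{t-j_t+1,\dots,t\}$. Each $k\in I_t$ satisfies $t-k<\ell_t/2\le t/2$. Hence $\ell_t/2\le\ell_k\le\ell_t$ and $t\le k+\ell_k$, so (8) applies. Put $b_t:=\|z^t\|+\|e^t\|$. Since $\ell_k/j_t\ge1/2$ on $I_t$,

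$$\frac1{j_t}\sum_{k\in I_t}u_k\ge\min_{k\in I_t}\|z^k\|+\frac12\Big(\sum_{k\in I_t}\|\Delta z^k\|+\|e^t\|\Big)\ge\frac{b_t}2.\tag{14}$$

We also use the inequality $\sum_{r=1}^j\min\{r,j+1-r\}\ge j^2/4$. Let $G$ denote the left-hand side of (13). By symmetry, assume $s<t$.

*Case 1: $t<\infty$ and $j:=t-s\le j_t$.* Let $E:=\|z^t-z^s\|+\|e^s\|+\|e^t\|$. Averaging over $(s,t]\subset I_t$ shows that $m_k\ge\ell_tE/(2j)$, and thus $\omega_k\ge E^2/(4j^2)$, for $s<k\le t$. The first line of (8) gives $G\ge E^2/16$.

*Case 2: $t=\infty$ or $t-s>j_t$.* It suffices to bound $b_t^2$ and $b_s^2$ by multiples of $G$. We have $b_\infty=0$. For finite $t$, the first line of (8) and (14) give

$$G\ge\frac{j_t^2}{4\ell_t^2}\min_{k\in I_t}m_k^2\ge\frac1{16}\min_{k\in I_t}m_k^2\ge\frac{b_t^2}{64}.\tag{15}$$

If $t\ge s+\Lambda\ell_s$, we apply the second line of (8) for $k\in I_s$, with the roles of $s$ and $t$ exchanged. Together with (14), this yields

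$$G\ge\frac{j_s^2}{2\ell_s^2}\min_{k\in I_s}m_k^2\ge\frac{b_s^2}{32}.$$

Otherwise, the interval $(s-j_s,t]$ contains $I_s$ and $I_t$ and has at most $(1+2\Lambda)j_s$ elements. Then (14) implies $m_k\ge b_s/(2+4\Lambda)$ for $k\in I_t$, and (15) gives the required bound for $b_s^2$. □

## 6 Realization of a Prescribed Trajectory

We can now prove the converse of Theorem 4.1.

**Theorem 6.1.** *Fix one of the settings (A), (B), (C) and parameters $\beta,\gamma>0$. Let $f_1:\mathcal H_1\to\mathbb R$ be strongly convex with $L$-Lipschitz gradient, let $x_1^*\in\mathcal H_1$, and let $\xi\in\mathcal S_\alpha$. Then there are an admissible problem (1) of this setting, with $N=2$, $\mathcal X_i=\mathcal H_i$ and $\|M\|\le\gamma/4$, a KKT point $w^*$ with first component $x_1^*$, a starting point and, in (C), an anchor such that*

$$x_1^k=x_1^*+\xi^k\qquad\text{for all }k\ge0.$$

*The starting point and the anchor have distance at most $C(\beta,\gamma,L)\|\xi\|_\alpha$ from $w^*$. The spaces and the coupling constraint do not depend on $\xi$.*

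*Proof. Step 1: The constraint.* Let $\mathcal Y$ and $B$ be the orthogonal sums of the spaces and operators from Lemma 5.1, and let $a:=1/2$. Put $\mathcal H_2:=\mathcal K:=\mathcal H_1\times\mathcal Y$, write $x_2=(z,y)$ and $\mu=(\lambda,\eta)$, and define

$$A_1x_1:=(ax_1,0),\qquad A_2(z,y):=(-az,By).$$

Then $M(x_1,z,y)=(-a^2z,-a^2x_1,0)$, so $\|M\|\le1/4$.

We construct $f_2$ for $b=0$, the KKT point $0$, and the first objective

$$\phi(u):=f_1(x_1^*+u)-f_1(x_1^*)-\langle\nabla f_1(x_1^*)\mid u\rangle.$$

To return to $f_1$, take $b:=A_1x_1^*$ and subtract $\langle\nabla f_1(x_1^*)\mid z\rangle$ from $f_2$. By (4), this only shifts $x_1$ by $x_1^*$ and $\lambda$ by $-\nabla f_1(x_1^*)/a$.

*Step 2: The equations.* In (A) and (B), put $q_k:=1$ and $\chi:=\xi$. In (C), put

$$q_1:=1,\qquad q_k:=\frac{k-1}k\ \ (k\ge2),\qquad\chi^0:=\xi^0,\qquad\chi^k:=\frac{k+1}k\xi^k\ \ (k\ge1),$$

and let the $x_1$-, $z$- and $\lambda$-components of the anchor be zero. In all cases it suffices to achieve $\tilde x_1^k=\chi^k$ for $k\ge1$. Moreover, $\|\chi\|_\alpha\le C\|\xi\|_\alpha$.

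Write $\delta v^k:=v^k-q_kv^{k-1}$. Let $z^0,\lambda^0$ denote components of $w^0$, and let $z^k,\lambda^k$ denote those of $\tilde w^k$. The $x_1$-, $\lambda$- and $z$-components of (4) become

$$\nabla\phi(\chi^k)+a\lambda^k+\delta\chi^k+a^2\delta z^k=0,\tag{16}$$

$$\delta\lambda^k=a(\chi^k-z^k),\tag{17}$$

$$h^k=a\lambda^k-\delta z^k-a^2\delta\chi^k,\tag{18}$$

where $h^k$ is the $z$-component of the subgradient of $f_2$.

*Step 3: Solving (16)–(18).* With $d^0:=0$, define for $k\ge1$

$$p^{k-1}:=-\frac{\nabla\phi(\chi^k)+a^2\chi^k+\delta\chi^k}{q_k},\qquad d^k:=\frac12\big(q_kd^{k-1}-\delta\chi^k-a^{-2}\delta p^k\big).$$

Put $z:=\chi+d$ and $\lambda:=(p+a^2z)/a$. Then $a\,\delta\lambda^k=\delta p^k+a^2\delta\chi^k+a^2\delta d^k=-a^2d^k$, which is (17). It implies $a\lambda^k+a^2\delta z^k=q_kp^{k-1}+a^2\chi^k$, which gives (16). Define $h^k$ by (18). Using (16), we find

$$e^k:=h^k+\nabla\phi(z^k)=\nabla\phi(z^k)-\nabla\phi(\chi^k)-(1+a^2)(\delta\chi^k+\delta z^k).$$

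Lemma 2.1 shows, in this order, that $\|p\|_\alpha$, $|d|_\alpha$, $\|z\|_\alpha$ and $|e|_\alpha$ are at most $C\|\xi\|_\alpha$.

*Step 4: The function $f_2$.* Take the weights $\omega_k$ of Lemma 5.2 for $z$ and $e$, and scale the $k$-th timer by $\sqrt{(L+2)\omega_k}$. The squared sizes then sum to at most $C\|\xi\|_\alpha^2$. By (7), the data of all timers combine to bounded sequences $y^t,\eta^t,n^t$ in $\mathcal Y$. The sums $F_t$ of their objective values at time $t$ are bounded as well. By construction, $y^t,\eta^t,n^t$ satisfy the $y$- and $\eta$-components of (4), with anchor components $(y^0,\eta^0)$ in setting (C).

For $t\in\overline{\mathbb N}$, with all data equal to zero at $t=\infty$, put

$$u^t:=(z^t,y^t),\qquad g^t:=(h^t,n^t),\qquad v_t:=F_t-\phi(z^t).$$

For $s\ne t$, we obtain

$$\begin{aligned}
&v_s-v_t-\langle g^t\mid u^s-u^t\rangle-\tfrac\sigma2\|u^s-u^t\|^2\\
&\quad\ge(L+2)\sum_k\omega_kg_k(s,t)-\big[\phi(z^s)-\phi(z^t)-\langle\nabla\phi(z^t)\mid z^s-z^t\rangle\big]\\
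&\qquad\quad-\langle e^t\mid z^s-z^t\rangle-\tfrac\sigma2\|z^s-z^t\|^2\\
&\quad\ge(L+2)\sum_k\omega_kg_k(s,t)-\tfrac{L+2}2\|z^s-z^t\|^2-\tfrac12\|e^t\|^2,
\end{aligned}$$

and this is nonnegative by (13). Lemma 2.2 provides a continuous $\sigma$-convex function $f_2$ with $g^t\in\partial f_2(u^t)$ for all $t\in\overline{\mathbb N}$.

The index $t=\infty$ shows that the origin is a KKT point, so the problem is admissible. The finite indices show that our sequences satisfy (4). By Proposition 3.2, they are the ones generated from $w^0=(\xi^0,z^0,y^0,\lambda^0,\eta^0)$. The norms of this point and of the anchor are at most $C\|\xi\|_\alpha$. □

**Remark 6.2.** If $\dim\mathcal H_1<\infty$, then any finite part $\xi^0,\dots,\xi^K$ is realized by a finite-dimensional problem, with the same bound on the starting point. To see this, replace $\mathcal Y$ by $\operatorname{span}\{y^t,\eta^t\mid0\le t\le K\}$, restrict $f_2$, compress $B$, and project (4) onto the smaller space.

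## 7 Application to Rates of Convergence

For $j\in\mathbb N$, let $J_j$ be the set of integers in $[j^2,(j+1)^2)$ in setting (A), and in $[2^{j-1},2^j)$ in settings (B) and (C).

**Corollary 7.1.** *Let $f_1$, $x_1^*$, $\beta$ and $\gamma$ be as in Theorem 6.1, with $\mathcal X_1=\mathcal H_1\ne\{0\}$, and let $\varepsilon_k\ge0$. In each setting, there is a run on an admissible problem with $\|x_1^k-x_1^*\|\ge\varepsilon_k$ for all $k\in\mathbb N$ if and only if*

$$\sum_j|J_j|\max_{k\in J_j}\varepsilon_k^2<\infty.$$

*Proof.* The cardinality $|J_j|$ is comparable to $\ell_k$ for $k$ in $J_j$ or in an adjacent interval. For every sequence $\xi$,

$$|J_j|\max_{k\in J_j}\|\xi^k\|^2\le2\sum_{k\in J_j}\|\xi^k\|^2+2|J_j|^2\sum_{k\in J_j}\|\Delta\xi^k\|^2,$$

so necessity follows from Theorem 4.1.

Conversely, put $J_0:=\{0\}$. Let $\psi_j$ be equal to $1$ on $J_j$ and decrease linearly to $0$ across the two adjacent intervals. Then $\|\psi_j\|_\alpha^2\le C|J_j|$, and the supports have bounded overlap. For a unit vector $v$, the sequence $\xi^k:=\sum_j(\max_{J_j}\varepsilon)\,\psi_j(k)\,v$ therefore belongs to $\mathcal S_\alpha$, and Theorem 6.1 applies. □

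Under the assumptions of the corollary, we record three consequences.

(a) The error is always $o(k^{-1/4})$ in (A), and $o(k^{-1/2})$ in (B) and (C). Neither rate can be improved. For any $c_k\downarrow0$, some run has error at least $c_kk^{-\alpha/4}$ infinitely often, since we may take $\varepsilon_k=0$ outside a sufficiently sparse set. If $\nabla f_1(x_1^*)\ne0$ and $v$ points in this direction, then $f_1(x_1^k)-f_1(x_1^*)\ge\|\nabla f_1(x_1^*)\|\,\varepsilon_k$. So the same lower bounds apply to the function values in [1, Thm. 4.6 (f)].

(b) The criterion also determines how often large errors can occur. For example, let $p\ge2$ be an integer and $\kappa>0$. In (A), the error can be at least $k^{-\kappa}$ at all $p$-th powers $k$ if and only if $\kappa>\frac14+\frac1{2p}$. Indeed, each $J_j$ contains at most one such power, so the condition becomes $\sum_nn^{p/2-2p\kappa}<\infty$.

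(c) In (B) and (C), the length $\sum_k\|x_1^k-x_1^{k-1}\|$ is finite by the Cauchy–Schwarz inequality. In (A) it can be infinite, because $\xi^k=(-1)^kv/((k+2)\log(k+2))$ belongs to $\mathcal S_1$.

## 8 Final Remarks

Theorems 4.1 and 6.1 give the strongest possible form of [1, Thm. 4.6 (g)] for an unconstrained block with Lipschitz gradient. Theorem 4.1 needs neither of these two restrictions, but Theorem 6.1 fails for general nonsmooth $f_1$. For instance, let $f_1(x)=\frac12x^2+|x|$ and $x_1^*=0$. Every change of sign adds $2|\Delta\xi^{k+1}|$ to the right-hand side of the second inequality in (5). The proof of Theorem 4.1 then excludes the sequence $(-1)^k/(k+1)^2$ in setting (A), although it lies in $\mathcal S_2$.

Our construction uses an infinite-dimensional second block and multiplier space, and $f_2$ depends on the prescribed sequence. We have not determined which infinite trajectories can occur when the whole problem is finite-dimensional.
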